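# THE SHARP CHEEGER EXPONENT OF AN ALIGNMENT MATRIX FOR A CHAIN OF PATCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Ye gave a sharp bound on the smallest nonzero eigenvalue of an alignment matrix with two patches, and asked how to improve their recursive bound for more patches. We answer this question for *chains*, in which successive patches are fully overlapped and each data point lies in consecutive patches. Suppose that merging the patches on each side of any cut of the chain gives a two-patch alignment matrix with gap at least $\delta\le1$. If the coordinate matrix has $\ell$ columns, there are at most $s$ patches, and each point lies in at most $d$ of them, then the gap of the chain is at least $c_\ell\max\{\delta/s,\ \delta^2/d,\ \delta^{\ell+1}\}$. For $\delta\le1/40$ this is attained up to a factor depending only on $\ell$. Thus the best bound independent of $s$ and $d$ has exponent $\ell+1$. For sliding windows of any width the best exponent is $2$. Without the chain assumption no such bound exists, even for $\ell=2$.

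**Key words.** Alignment matrix, smallest nonzero eigenvalue, Cheeger inequality, manifold learning.

**Subject classifications.** 65F15, 15A18, 15A42.

## 1. Introduction

Let $Z\in\mathbb C^{N\times\ell}$ with $N>\ell$, and let the index sets $\boldsymbol I_1,\dots,\boldsymbol I_s$ cover $\{1,\dots,N\}$. The submatrix $Z_j$ formed by the rows in $\boldsymbol I_j$ is called a *patch*. Let $\Phi_j$ be the orthogonal projector onto $\mathsf{span}(Z_j)^\perp$, padded with zeros to size $N\times N$. The *alignment matrix* is $P=\sum_j\Phi_j$, so that

$$x^*Px=\sum_{j=1}^s\ \min_{c_j\in\mathbb C^\ell}\|x_{(\boldsymbol I_j)}-Z_jc_j\|_2^2. \tag{1.1}$$

This matrix comes from local tangent space alignment [12]. There $Z$ consists of a column of ones and the unknown coordinates of points on an $(\ell-1)$-dimensional manifold, and $\mathsf{span}(Z)$ is computed as the null space of $P$. Conditions under which these two spaces agree are given in [5, 9, 11]. The stability of the computation is governed by the smallest nonzero eigenvalue $\lambda^+_{\min}(P)$, which we also call the gap.

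Li, Li and Ye [8] bounded the gap sharply for $s=2$. For larger $s$ they merged patches recursively and multiplied the two-patch bounds. The product can be superpolynomially small when the gap is only polynomially small [8, Example 4.4], and their first open question asks for an improvement. Zha and Zhang [11] also analyzed the gap, and Ye and Zhi [10] extended the bounds of [8] to patches of different dimensions.

We determine how much two-patch information can give when the patches form a chain (Definition 2.1). Chains include Examples 4.3 and 4.4 of [8]. Cut the chain at any place and merge the patches on each side. Suppose that all $s-1$ resulting two-patch problems have gap at least $\delta\in(0,1]$, and that no row lies in more than $d$ patches. We prove

$$\lambda^+_{\min}(P)\ \ge\ \max\left\{\frac{\delta}{9s},\ \frac{\delta^2}{108\,d},\ \Big(\frac{\delta}{10^6\ell}\Big)^{\ell+1}\right\}. \tag{1.2}$$

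The first two terms follow from a routine Schur test. The third is the main lower bound, and it does not depend on the number of points, the number of patches or their sizes. For $\delta\le1/40$ we construct chains that attain (1.2) up to a factor depending only on $\ell$. We also prove $\lambda^+_{\min}(P)\ge\delta^2/(10^6\ell)$ when the patches are sliding windows.

A bound on a gap in terms of cuts is a Cheeger inequality. The usual exponent is $2$, both for reversible Markov chains [7] and for connection Laplacians [3]. For general matrix-weighted graphs the hard half of the inequality fails [6]. For chains of patches it holds, with an exponent that grows with the dimension. We are not aware of an earlier determination of this exponent, or of an earlier proof that it is finite for $\ell\ge2$.

Section 2 reduces the problem to an inequality for sequences. Section 3 treats bounded $d$ and sliding windows, and Section 4 proves the third term of (1.2). The examples showing sharpness are in Section 5.

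**Notation.** The $i$th row of $Z$ is $z_i$, and $Z_{(\boldsymbol I,:)}$ consists of the rows in $\boldsymbol I$. The *Gram matrix* of a set of rows is the sum of their $z_i^*z_i$. The orthogonal projector onto $\mathsf{span}(Z)^\perp$ is $P_Z^\perp$, and $\dagger$ denotes the Moore–Penrose inverse. We write $p:q=\{p,\dots,q\}$ and $X[v]=v^*Xv$. The relation $X\preceq Y$ *on a subspace* $V$ means $X[v]\le Y[v]$ for all $v\in V$. If no subspace is named, the whole space is meant.

## 2. Chains of submatrices

DEFINITION 2.1. *The patches $Z_1,\dots,Z_s$, $s\ge2$, form a* chain *if*

1. *for each row $i$, the set $\{j: i\in\boldsymbol I_j\}$ is an interval $a_i:b_i$;*
2. *$Z_{(\boldsymbol I_t\cap\boldsymbol I_{t+1},:)}$ has full column rank for $1\le t<s$.*

*The* multiplicity *of the chain is $\max_i(b_i-a_i+1)$. The chain is* sliding *if $a_i<a_{i'}$ implies $b_i\le b_{i'}$.*

A chain is sliding if its index sets are intervals with nondecreasing endpoints. Every chain of multiplicity $2$ is also sliding.

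We call $t\in1:s-1$ a *cut*, and say that row $i$ *crosses* it if $a_i\le t<b_i$. Put

$$\boldsymbol L_t=\bigcup_{j\le t}\boldsymbol I_j,\qquad \boldsymbol R_t=\bigcup_{j>t}\boldsymbol I_j,\qquad \boldsymbol O_t=\boldsymbol L_t\cap\boldsymbol R_t=\boldsymbol I_t\cap\boldsymbol I_{t+1}.$$

Let $P_t$ be the alignment matrix of the two index sets $\boldsymbol L_t,\boldsymbol R_t$. Throughout Sections 2–4 we consider a chain and a number $\delta\in(0,1]$ such that

$$\delta P_Z^\perp\preceq P_t\quad\text{for every cut }t. \tag{2.1}$$

An explicit choice of $\delta$ is available. Define

$$\alpha_t=\|Z_{(\boldsymbol L_t\setminus\boldsymbol O_t,:)}Z^\dagger_{(\boldsymbol O_t,:)}\|_2,\quad \beta_t=\|Z_{(\boldsymbol R_t\setminus\boldsymbol O_t,:)}Z^\dagger_{(\boldsymbol O_t,:)}\|_2,\quad \tau_t=\frac{\alpha_t\beta_t}{\sqrt{(1+\alpha_t^2)(1+\beta_t^2)}},$$

where an empty matrix has norm $0$. Theorem 3.5 of [8] states that $(1-\tau_t)P_Z^\perp\preceq P_t$. Hence (2.1) holds with $\delta=1-\max_t\tau_t$.

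Multiplying $Z$ on the right by a nonsingular matrix changes none of $P$, $P_t$, $\tau_t$. In the proofs of the lower bounds we therefore assume $Z^*Z=I$.

For cuts $p\le q$, let $S_{p,q}$ be the Gram matrix of the rows that cross every cut in $p:q$, and let $S_t=S_{t,t}\succ0$. Set

$$M_j=\frac12\sum_{a_i=j}z_i^*z_i+\frac12\sum_{b_i=j}z_i^*z_i,\qquad A_t=\sum_{j\le t}M_j .$$

Then $\sum_jM_j=I$. For every cut, both $A_t$ and $I-A_t$ dominate $S_t/2$, so $0\prec A_t\prec I$.

Let $U_{p,q}$ be the Gram matrix of the rows that cross at least one cut in $p:q$. A row that crosses some but not all of these cuts has $a_i$ or $b_i$ in $p+1:q$. Therefore

$$S_t\preceq U_{p,q}\preceq S_{p,q}+2(A_q-A_p)\qquad(p\le t\le q). \tag{2.2}$$

For a sequence $c=(c_1,\dots,c_s)$ in $\mathbb C^\ell$ define

$$\|c\|_M^2=\sum_jM_j[c_j],\qquad \mathsf{Var}(c)=\min_{u\in\mathbb C^\ell}\|c-u\|_M^2,$$

where vectors are identified with constant sequences. For an interval of cuts $J=p:q$ define

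$$E_J(c)=\sum_{i=1}^N\ \min_{\xi\in\mathbb C}\sum_{j\in(a_i:b_i)\cap(p:q+1)}|z_ic_j-\xi|^2,\qquad E=E_{1:s-1}.$$

The square root of $E_J$ is a seminorm, and only rows crossing a cut of $J$ contribute to it. If $J$ is partitioned into intervals $J_m=p_m:q_m$, each $j$ lies in at most two of the ranges $p_m:q_m+1$. Hence

$$\sum_mE_{J_m}(c)\le2E_J(c). \tag{2.3}$$

Let $\chi_tv$ be the sequence equal to $0$ for $j\le t$ and to $v$ for $j>t$. Let $x^t(v)\in\mathbb C^N$ have $i$th entry $0$ if $b_i\le t$, entry $z_iv$ if $a_i>t$, and entry $z_iv/2$ if row $i$ crosses $t$. The parallelogram law, applied to each crossing row, gives

$$\mathsf{Var}(\chi_tv)=\|P_Z^\perp x^t(v)\|_2^2+\tfrac14S_t[v]. \tag{2.4}$$

Fitting $x^t(v)$ by $0$ on $\boldsymbol L_t$ and by $Zv$ on $\boldsymbol R_t$ shows that $P_t[x^t(v)]\le\frac12S_t[v]$. By (2.1) and (2.4),

$$\|P_Z^\perp x^t(v)\|_2^2\le\frac1{2\delta}S_t[v], \tag{2.5}$$

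$$\mathsf{Var}(\chi_tv)\le\delta^{-1}S_t[v]. \tag{2.6}$$

LEMMA 2.2. *If $\mathsf{Var}(c)\le\Gamma E(c)$ for all $c$, then $P_Z^\perp\preceq(1+\sqrt\Gamma)^2P$. In particular, $\mathsf{null}(P)=\mathsf{span}(Z)$ and $\lambda^+_{\min}(P)\ge(1+\sqrt\Gamma)^{-2}$.*

*Proof.* Given $x$, let $c_j$ be the minimizers in (1.1). Taking $\xi=x_i$ shows that $E(c)\le P[x]$. For any $u$, write $x_i-z_iu=(x_i-z_ic_j)+z_i(c_j-u)$, once with $j=a_i$ and once with $j=b_i$, each with weight $\frac12$. The triangle inequality gives

$$\|x-Zu\|_2\le P[x]^{1/2}+\|c-u\|_M.$$

Minimize over $u$, and recall that $PZ=0$. ∎

## 3. The case of bounded multiplicity

### 3.1. A bound independent of $\ell$

THEOREM 3.1. *If a chain of multiplicity at most $d$ satisfies (2.1), or merely (2.6), then*

$$\lambda^+_{\min}(P)\ge\max\Big\{\frac\delta{9s},\ \frac{\delta^2}{108\,d}\Big\}.$$

*Proof.* The sequence $h_t(v)=\chi_tv-(I-A_t)v$ is $M$-orthogonal to the constants. For $t\le t'$, the $M$-inner product of $h_t(v)$ and $h_{t'}(w)$ is $w^*(I-A_{t'})A_tv$. Put $B_t=(I-A_t)^{-1}-I$, which is nondecreasing in $t$. The modulus of this inner product is at most

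$$\|B_{t'}^{-1/2}B_t^{1/2}\|_2\,\|h_t(v)\|_M\|h_{t'}(w)\|_M.$$

No row crosses $d$ cuts. So if $t'=t+d-1$ is a cut, (2.2) and (2.6) give

$$\delta A_t(I-A_t)\preceq S_t\preceq2(A_{t'}-A_t).$$

For $X,Y\succ0$ we have $Y^{-1}-X^{-1}\succeq X^{-1}(X-Y)X^{-1}$. Taking $X=I-A_t$ and $Y=I-A_{t'}$ yields $B_{t'}\succeq(1+\delta/2)B_t$. Since $(1+\delta/2)^{-1/2}\le1-\delta/6$, it follows that

$$\|B_{t'}^{-1/2}B_t^{1/2}\|_2\le(1-\delta/6)^{\lfloor(t'-t)/(d-1)\rfloor}\qquad\text{for all cuts }t\le t'.$$

The symmetric matrix formed by these bounds has row sums, and hence norm, at most $\rho=\min\{s,12d/\delta\}$.

Let $v_t=c_{t+1}-c_t$. Then $S_t[v_t]=2E_{\{t\}}(c)$, so (2.6) and (2.3) give

$$\mathsf{Var}(c)=\Big\|\sum_th_t(v_t)\Big\|_M^2\le\frac\rho\delta\sum_tS_t[v_t]\le\frac{4\rho}\delta E(c).$$

Lemma 2.2 now gives $\lambda^+_{\min}(P)\ge\delta/(9\rho)$. ∎

EXAMPLE 3.1. Let $z_i=(1,i)$ and $\boldsymbol I_j=j:j+2$, as in [8, Example 4.4]. Frobenius norms give $1+\alpha_t^2\le N^3$ and $1+\beta_t^2\le N^3$. We may thus take $\delta=N^{-3}$, and Theorem 3.1 gives $\lambda^+_{\min}(P)\ge N^{-4}/9$. This has the same order as the lower bound found in [8] by explicit diagonalization. The recursion there gives $N^{-\Theta(\log N)}$.

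### 3.2. Sliding windows

A sliding chain can have any multiplicity. We shall delete patches until the multiplicity is $O(\ell)$, losing only an absolute factor in (2.6). The selection uses the parallel sum [2] of positive definite matrices,

$$K\,\square\,K'=(K^{-1}+K'^{-1})^{-1},\qquad (K\,\square\,K')[v]=\min_{v_1+v_2=v}\big(K[v_1]+K'[v_2]\big).$$

LEMMA 3.2. *Let $0\preceq X\preceq X'$ and $Y\succeq Y'\succeq0$, and let $K=X+Y$ and $K'=X'+Y'$ be positive definite. If $X+Y'\not\succeq\frac14K\,\square\,K'$, then*

$$\operatorname{tr}(X'K'^{-1})-\operatorname{tr}(XK^{-1})\ge\tfrac14.$$

*Proof.* By adding $\varepsilon I$ to $X$ and $X'$ and letting $\varepsilon\downarrow0$, we may assume $X+Y'\succ0$. After a congruence, $X+Y'=I$. Then $K,K'\succeq I$, and some unit vector $v$ has $K^{-1}[v]+K'^{-1}[v]<\frac14$.

Put $Q=I-K^{-1}$ and $Q'=I-K'^{-1}$. The difference of traces equals $\operatorname{tr}(XQ)+\operatorname{tr}(Y'Q')$. Since $Q\succeq Q^2\succeq Qvv^*Q$, and likewise for $Q'$, it is at least $X[Qv]+Y'[Q'v]$. The triangle inequality gives

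$$\big(X[Qv]+Y'[Q'v]\big)^{1/2}\ge1-\big(X[K^{-1}v]+Y'[K'^{-1}v]\big)^{1/2}\ge\tfrac12,$$

because $X\preceq K$ and $Y'\preceq K'$. ∎

THEOREM 3.3. *A sliding chain satisfying (2.1) has $\lambda^+_{\min}(P)\ge\delta^2/(10^6\ell)$.*

*Proof.* Call an interval of cuts $p:q$ *linked* if $S_{p,q}\succeq\frac14S_p\,\square\,S_q$. A single cut is linked. Partition $1:s-1$ from left to right into linked intervals $p_m:q_m$, $1\le m\le r$, each as long as possible. Put $p_{r+1}=s$, and keep only the patches numbered $p_1,\dots,p_{r+1}$.

The overlap of two successive kept patches has Gram matrix $S_{p_m,q_m}\succ0$. In particular some row lies in both. By the sliding property, $a_i>p_m$ therefore implies $b_i\ge p_{m+1}$. So the kept patches cover all rows and form a chain, whose alignment matrix $P'$ satisfies $P'\preceq P$.

We first verify (2.6) for the new chain. At its $m$th cut write $p=p_m$ and $q=q_m$. Its test vector $x'(v)$ has entry $0$ if $b_i\le q$, entry $z_iv$ if $a_i>p$, and entry $z_iv/2$ otherwise. For $t\in\{p,q\}$ it differs from $x^t(v)$ only on rows crossing $t$, and there by at most $|z_iv|/2$. By (2.5),

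$$\|P_Z^\perp x'(v)\|_2^2\le\frac3{2\delta}S_t[v]\qquad(t=p,q).$$

Split $v=v_1+v_2$ optimally for the parallel sum. Since $x'$ is linear,

$$\|P_Z^\perp x'(v)\|_2^2\le\frac3\delta(S_p\,\square\,S_q)[v]\le\frac{12}\delta S_{p,q}[v].$$

By (2.4), the new chain satisfies (2.6) with $\delta/13$ in place of $\delta$.

Next we bound its multiplicity. Fix a row lying in the original patches $a:b$. For $a\le t<b$, let $X_t$ be the Gram matrix of the rows with $a<a_i\le t$. All of these have $b_i\ge b$. Let $Y_t$ be the Gram matrix of the rows with $a_i\le a$ and $b_i>t$. Then $X_t$ is nondecreasing, $Y_t$ is nonincreasing, and

$$S_{t,t'}=X_t+Y_{t'}\qquad(a\le t\le t'<b).$$

If $p_m,p_{m+1}\in a:b-1$, then $p_m:p_{m+1}$ is not linked. By Lemma 3.2, the number $\operatorname{tr}(X_tS_t^{-1})\in[0,\ell]$ increases by at least $\frac14$ from $t=p_m$ to $t=p_{m+1}$. So the row lies in at most $4\ell+2\le6\ell$ kept patches.

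Theorem 3.1 applied to $P'$ completes the proof, since $13^2\cdot108\cdot6<10^6$. ∎

## 4. The case of arbitrary multiplicity

In a general chain, long-lived and short-lived rows coexist, and the preceding deletion may uncover rows. We argue instead by induction on dimension.

We divide the cuts into maximal stretches on which the rows that persist control one direction of $\mathbb C^\ell$. Within a stretch this direction can be removed at constant cost. For fixed $\ell$, combining the stretches costs one factor of order $1/\delta$. An induction over maximal stretches is also used for products of contractions in [1].

### 4.1. Two monotone sequences

The next lemma is used to combine the stretches. Its proof uses an indefinite quadratic Lyapunov function, as in the theory of exponential dichotomies [4].

LEMMA 4.1. *Let $0\preceq X_1\preceq\dots\preceq X_r$ and $Y_1\succeq\dots\succeq Y_r\succeq0$ be $k\times k$ matrices. Put*

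$$H_m=X_m+Y_m,\qquad T_m=(X_{m+1}-X_m)+(Y_m-Y_{m+1}).$$

*Suppose that $\nu\ge1$ and that $H_m\preceq\nu T_m$ and $H_{m+1}\preceq\nu T_m$ for $m<r$. Then for all $u_1,\dots,u_r\in\mathbb C^k$,*

$$\sum_{m,m'}u_m^*X_{\min(m,m')}u_{m'}\le140(k+1)\nu\sum_mH_m[u_m]. \tag{4.1}$$

*The same holds with $Y_{\max(m,m')}$ in place of $X_{\min(m,m')}$.*

*Proof.* The last assertion follows by reversing the order. The left side of (4.1) equals

$$\mathcal Q=X_1\Big[\sum_mu_m\Big]+\sum_{m<r}(X_{m+1}-X_m)\Big[\sum_{m'>m}u_{m'}\Big],$$

so it is the square of a seminorm.

The matrices $W_m=X_m-Y_m$ satisfy $W_{m+1}-W_m=T_m\succeq0$. Hence $1:r$ splits into at most $k+1$ intervals on which the number of positive eigenvalues of $W_m$ is constant. By Cauchy–Schwarz, it suffices to assume that this number is constant and to prove

$$\mathcal Q\le140\nu\mathcal E,\qquad\text{where }\mathcal E=\sum_mH_m[u_m].$$

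As $\mathcal Q\le r\mathcal E$, we may also assume $r-1\ge\nu$.

Let $V^+$ be the positive spectral subspace of $W_1$, and $V^-$ the nonpositive spectral subspace of $W_r$. Their dimensions add up to $k$, and they meet only in $0$ because $W_1\preceq W_r$. We can therefore choose $f_0,\dots,f_r$ with

$$f_m-f_{m-1}=u_m,\qquad f_0\in V^+,\qquad f_r\in V^-.$$

Define

$$\mathcal T=\sum_{m<r}T_m[f_m],\qquad \Theta=\mathcal E^{1/2}\Big(\sum_{m=1}^rH_m[f_m+f_{m-1}]\Big)^{1/2}.$$

If $-H_m\preceq G_m\preceq H_m$, the identity $G_m[f_m]-G_m[f_{m-1}]=\operatorname{Re}\,u_m^*G_m(f_m+f_{m-1})$ and Cauchy–Schwarz give

$$\sum_{m=1}^r\big|G_m[f_m]-G_m[f_{m-1}]\big|\le\Theta. \tag{4.2}$$

Telescoping, and using (4.2) with $G_m=W_m$, we get

$$0\ge W_r[f_r]-W_1[f_0]=\mathcal T+\sum_{m=1}^r\big(W_m[f_m]-W_m[f_{m-1}]\big)\ge\mathcal T-\Theta .$$

To bound $\Theta$, write $f_m+f_{m-1}$ as $2f_m-u_m$ for $m<r$, and as $2f_{r-1}+u_r$ for $m=r$. By hypothesis, $\sum_{m<r}H_m[f_m]+H_r[f_{r-1}]\le2\nu\mathcal T$. Thus

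$$\mathcal T\le\Theta\le\sqrt{8\nu\mathcal T\mathcal E}+\mathcal E\le\tfrac12\mathcal T+5\nu\mathcal E,$$

and so $\mathcal T\le\Theta\le10\nu\mathcal E$.

By (4.2) with $G_m=X_m$, the list

$$X_1[f_0],\ X_1[f_1],\ X_2[f_1],\ X_2[f_2],\ \dots,\ X_r[f_r]$$

has total variation at most $\Theta+\mathcal T$. One of its terms is at most $\mathcal T$, since $\sum_{m<r}X_m[f_m]\le\nu\mathcal T$ and $r-1\ge\nu$. Every term is therefore at most $30\nu\mathcal E$. Finally,

$$\begin{aligned}\mathcal Q&=X_1[f_r-f_0]+\sum_{m<r}(X_{m+1}-X_m)[f_r-f_m]\\&\le2X_r[f_r]+2X_1[f_0]+2\mathcal T\le140\nu\mathcal E.\qquad∎\end{aligned}$$

### 4.2. Induction on the dimension

Group the cuts according to the value of $\lfloor2\operatorname{tr}A_t\rfloor$. This gives at most $2\ell$ intervals, which we call *blocks*. Fix a block $p_0:q_0$. Then

$$G=A_{p_0}+I-A_{q_0}\succeq\tfrac12I.$$

Put $F=G^{-1}(I-A_{q_0})$, and for $t$ in the block define

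$$g_t(v)=\chi_tv-Fv,\qquad X_t=F^*A_tF,\qquad Y_t=(I-F)^*(I-A_t)(I-F).$$

With $H_t=X_t+Y_t$ we have $\|g_t(v)\|_M^2=H_t[v]$.

Write $g_t(v)=h_t(v)+e$, where $e$ is constant and $h_t$ is as in the proof of Theorem 3.1. By the choice of $F$, the restriction of $g_t(v)$ to the indices outside $p_0+1:q_0$ is $M$-orthogonal to the constants. Hence $\|h_t(v)\|_M^2\ge G[e]\ge\frac12\|e\|_2^2$, and

$$H_t[v]=\|h_t(v)\|_M^2+\|e\|_2^2\le3\,\mathsf{Var}(\chi_tv).$$

By (2.6),

$$H_t\preceq nS_t,\qquad n=3/\delta. \tag{4.3}$$

Also, since $v=Fv+(I-F)v$, for $t\le t'$ in the block we have

$$A_{t'}-A_t\preceq2\big((X_{t'}-X_t)+(Y_t-Y_{t'})\big). \tag{4.4}$$

For an interval $J$ in the block, put $y_J(c)=\sum_{t\in J}g_t(c_{t+1}-c_t)$.

LEMMA 4.2. *Let $\Gamma_0=0$ and $\Gamma_k=25200(k+1)n\,(12\Gamma_{k-1}+10n)$. If the increments $c_{t+1}-c_t$, $t\in J$, lie in a subspace $V$ of dimension $k$, then*

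$$\|y_J(c)\|_M^2\le\Gamma_kE_J(c).$$

*Proof.* The case $k=0$ is trivial. Let $k\ge1$ and assume the assertion for $k-1$. Call $p:q$ *anchored* if there is a nonzero $w\in V$ with

$$S_{p,q}[w]\ge2(A_q-A_p)[w].$$

A single cut is anchored.

*Step 1: $J=p:q$ is anchored.* Write $S=S_{p,q}$. By (2.2), $0<S_p[w]\le2S[w]$, so we may normalize $S[w]=1$. Then (2.2) and (4.3) give

$$U_{p,q}[w]\le2,\qquad(A_q-A_p)[w]\le\tfrac12,\qquad H_t[w]\le2n\quad(t\in J).$$

Let $\bar c$ be the arithmetic mean of $c_p,\dots,c_{q+1}$, and define

$$\pi_j=w^*S(c_j-\bar c),\qquad c''_j=\pi_jw,\qquad c'=c-c''.$$

For a row crossing every cut of $J$, the optimal $\xi$ in $E_J(c)$ is $z_i\bar c$. Therefore

$$\sum_{j=p}^{q+1}|\pi_j|^2\le\sum_{j=p}^{q+1}S[c_j-\bar c]\le E_J(c).$$

Taking $\xi=0$ for each row that crosses a cut of $J$ gives $E_J(c'')\le U_{p,q}[w]\,E_J(c)\le2E_J(c)$. Hence $E_J(c')\le6E_J(c)$.

The increments of $c'$ on $J$ lie in $\{v\in V:w^*Sv=0\}$, which has dimension $k-1$. So

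$$\|y_J(c')\|_M^2\le6\Gamma_{k-1}E_J(c).$$

For $c''$, summation by parts gives

$$y_J(c'')=\pi_{q+1}g_q(w)-\pi_pg_p(w)+\sum_{j=p+1}^q\pi_j\big(g_{j-1}(w)-g_j(w)\big).$$

The sequence $g_{j-1}(w)-g_j(w)$ equals $w$ at position $j$ and vanishes elsewhere. By Cauchy–Schwarz,

$$\|y_J(c'')\|_M^2\le\big(H_q+H_p+A_q-A_p\big)[w]\,E_J(c)\le5nE_J(c).$$

Thus for anchored $J$,

$$\|y_J(c)\|_M^2\le(12\Gamma_{k-1}+10n)E_J(c). \tag{4.5}$$

*Step 2: $J$ is arbitrary.* Partition $J$ from left to right into anchored intervals $J_m=p_m:q_m$, $1\le m\le r$, each as long as possible. For $m<r$ the interval $p_m:p_{m+1}$ is not anchored. By (2.2), $S_{p_m}\preceq4(A_{p_{m+1}}-A_{p_m})$ on $V$. With (4.3) and (4.4) this yields

$$H_{p_m}\preceq8n\big((X_{p_{m+1}}-X_{p_m})+(Y_{p_m}-Y_{p_{m+1}})\big)\quad\text{on }V. \tag{4.6}$$

Put $\widetilde X_m=X_{p_m}$ and $\widetilde Y_m=Y_{q_m}$. For $m+2\le r$ let

$$T=(\widetilde X_{m+2}-\widetilde X_m)+(\widetilde Y_m-\widetilde Y_{m+2}).$$

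Monotonicity and (4.6), applied at $m+1$, give $H_{p_{m+1}}\preceq8nT$ on $V$. Consequently

$$\widetilde X_{m+2}+\widetilde Y_m=\widetilde X_m+\widetilde Y_{m+2}+T\preceq H_{p_{m+1}}+T\preceq9nT\quad\text{on }V.$$

The left side dominates both $\widetilde X_m+\widetilde Y_m$ and $\widetilde X_{m+2}+\widetilde Y_{m+2}$. So Lemma 4.1 applies on $V$, with $\nu=9n$, to the pairs $(\widetilde X_m,\widetilde Y_m)$ with $m$ odd. It also applies to those with $m$ even.

Let $u_m=c_{q_m+1}-c_{p_m}\in V$. Split the sequence $y_{J_m}(c)$ into three parts:

- a left part on $j\le p_m$, where it equals $-Fu_m$;
- a right part on $j>q_m$, where it equals $(I-F)u_m$;
- a middle part $\mu_m$ on $p_m<j\le q_m$.

Then $\|y_{J_m}(c)\|_M^2=(\widetilde X_m+\widetilde Y_m)[u_m]+\|\mu_m\|_M^2$. The middle parts have disjoint supports. The inner products of the left parts are $u_m^*\widetilde X_{\min(m,m')}u_{m'}$, and those of the right parts are $u_m^*\widetilde Y_{\max(m,m')}u_{m'}$.

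Now write $y_J(c)$ as five sums: the odd left parts, the even left parts, the odd right parts, the even right parts, and the middle parts. Cauchy–Schwarz and Lemma 4.1 give

$$\|y_J(c)\|_M^2\le5\cdot2\cdot140(k+1)\cdot9n\sum_m\|y_{J_m}(c)\|_M^2.$$

Applying (4.5) to each $J_m$, and then (2.3), completes the induction. ∎

THEOREM 4.3. *Every chain satisfying (2.1) has*

$$\lambda^+_{\min}(P)\ge\Big(\frac{\delta}{10^6\ell}\Big)^{\ell+1}.$$

*In particular, this holds with $\delta=1-\max_t\tau_t$.*

*Proof.* The recursion gives

$$\Gamma_k+n\le302400(k+1)n(\Gamma_{k-1}+n)\le(k+1)\frac{10^6}\delta(\Gamma_{k-1}+n).$$

Since $(\ell+1)!\le2\ell^\ell$, we obtain $\Gamma_\ell+n\le(6/\delta)(10^6\ell/\delta)^\ell$.

Any sequence $c$ differs by a constant from the sum of $y_J(c)$ over the at most $2\ell$ blocks $J$. Lemma 4.2 with $V=\mathbb C^\ell$ and (2.3) give $\mathsf{Var}(c)\le4\ell\Gamma_\ell E(c)$. By Lemma 2.2,

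$$1/\lambda^+_{\min}(P)\le2+8\ell\Gamma_\ell\le8\ell(\Gamma_\ell+n)\le(10^6\ell/\delta)^{\ell+1}.\qquad∎$$

## 5. Sharpness

### 5.1. Extremal chains

The examples below satisfy $\max_t\tau_t\le1-\delta$, which implies (2.1). They work like a counter with $\ell$ digits, each of which accumulates the errors passed on by the faster digit before it.

THEOREM 5.1. *Let $\ell\ge1$, $s\ge2$ and $d\ge2$ be integers, and let $0<\delta\le1/40$. There is a real matrix $Z$ with $\ell$ columns, the first of them all ones, and a chain of at most $s$ patches and multiplicity at most $d$, such that $\max_t\tau_t<1-\delta$ and*

$$\lambda^+_{\min}(P)<2560^{\ell+1}\max\Big\{\frac\delta s,\ \frac{\delta^2}d,\ \delta^{\ell+1}\Big\}.$$

*Proof. Parameters.* Let $n\ge2$ now be the power of two with $1/(40\delta)<n\le1/(20\delta)$. Let $s'\ge2$ be the largest power of two not exceeding $\min\{s,n(d-1),n^\ell\}$. Factor $s'=n_1\cdots n_\ell$ with integers $1\le n_k\le n$ and $n_\ell=\min\{n,s'\}$. Put

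$$m_k=n_1\cdots n_{k-1},\qquad\theta_k=2^{-1/n_k}.$$

Then $1=m_1\le\dots\le m_\ell\le d-1$.

*The chain.* Consider unknowns $x_{k,r}$, for $1\le k\le\ell$ and $0\le r\le s'/m_k$, and one more unknown $x_\star$, subject to

$$x_{k,r}=\theta_kx_{k,r-1}+\tfrac14x_{k-1,\,rn_{k-1}}\quad(r\ge1),\qquad x_\star=\sqrt n\,x_{\ell,n_\ell}. \tag{5.1}$$

For $k=1$ the term with coefficient $\frac14$ is omitted. Let $Z^\circ$ be the matrix that maps $(x_{1,0},\dots,x_{\ell,0})$ to the solution. Form $Z$ by appending the $\ell$ rows $\sqrt{10n}\,I_\ell$.

For $0\le t\le s'$ let

$$\boldsymbol\Sigma_t=\{(k,\lfloor t/m_k\rfloor):1\le k\le\ell\}.$$

Take $\boldsymbol I_j=\boldsymbol\Sigma_{j-1}\cup\boldsymbol\Sigma_j$ for $1\le j\le s'$. Add the appended rows to $\boldsymbol I_1$, and the row $\star$ to $\boldsymbol I_{s'}$.

Each row lies in at most $m_\ell+1\le d$ consecutive patches, and $\boldsymbol O_t=\boldsymbol\Sigma_t$. The values of a solution on $\boldsymbol\Sigma_t$ come from those on $\boldsymbol\Sigma_{t-1}$ by a triangular matrix with nonzero diagonal. So every $Z_{(\boldsymbol\Sigma_t,:)}$ is nonsingular, and we have a chain.

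*The cuts.* Let a solution have values $\xi\in\mathbb C^\ell$ on $\boldsymbol\Sigma_t$. Put $r_k=\lfloor t/m_k\rfloor$, $\sigma_1=|\xi_1|$, and

$$\sigma_k=|\xi_k|+\tfrac14\sum_{r>r_k}|x_{k-1,rn_{k-1}}|\qquad(k\ge2).$$

The sequence $(x_{k,r})_{r\ge r_k}$ is a sum of shifted geometric sequences of ratio $\theta_k$. The moduli of their first terms add up to $\sigma_k$. Since $\theta_k^{n_k}=\frac12$ and $1-\theta_k^2\ge3/(4n_k)$,

$$\max_{r\ge r_k}|x_{k,r}|\le\sigma_k,\qquad\sum_{r\ge r_k}|x_{k,r}|^2\le\tfrac43n\sigma_k^2,\qquad\sum_{r\ge r_k,\ n_k\mid r}|x_{k,r}|\le2\sigma_k.$$

The last bound gives $\sigma_{k+1}\le|\xi_{k+1}|+\sigma_k/2$, and hence $\sum_k\sigma_k^2\le4\|\xi\|_2^2$. Therefore

$$|x_\star|^2+\sum_k\sum_{r\ge r_k}|x_{k,r}|^2\le\tfrac{28}3n\|\xi\|_2^2.$$

For $t=0$ this shows $\|Z^\circ\|_2^2\le10n$. For a cut $t$ it shows $1+\beta_t^2\le28n/3$, so

$$\tau_t\le\sqrt{1-\frac3{28n}}<1-\frac1{20n}\le1-\delta.$$

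*A test vector.* Let $y$ vanish on $\boldsymbol\Sigma_0$ and on the appended rows. Let it satisfy (5.1), except that $y_{1,r}=\theta_1y_{1,r-1}+1$.

For $j\ge2$, take the solution of (5.1) that agrees with $y$ on $\boldsymbol\Sigma_j$. Within $\boldsymbol I_j$ it differs from $y$ only at $(1,j-1)$, and there by $1/\theta_1\le2$. For the first patch, $\|y_{(\boldsymbol I_1)}\|_2^2\le\sum_k16^{1-k}<4$. Hence $P[y]\le4s'$.

By induction on $k$, each $y_{k,r}$ is nonnegative and nondecreasing in $r$. It follows that $y_{1,n_1}\ge n_1/2$ and $y_{k,n_k}\ge(n_k/8)\,y_{k-1,n_{k-1}}$. Thus $y_\star\ge4\sqrt n\,8^{-\ell}s'$. Let $y^\circ$ be $y$ without the appended entries. For every $u$,

$$\|y-Zu\|_2^2\ge\|y^\circ-Z^\circ u\|_2^2+\|Z^\circ u\|_2^2\ge\tfrac12\|y\|_2^2\ge8n\,64^{-\ell}s'^2.$$

Since $\mathsf{null}(P)=\mathsf{span}(Z)$,

$$\lambda^+_{\min}(P)\le\frac{P[y]}{\|P_Z^\perp y\|_2^2}\le\frac{64^\ell}{2ns'}<64^\ell\max\Big\{\frac{40\delta}s,\ \frac{3200\delta^2}d,\ (40\delta)^{\ell+1}\Big\}. \tag{5.2}$$

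This implies the stated bound.

*The column of ones.* The rows of $Z$ are nonnegative and nonzero, so the sum of its columns is positive. After a change of basis, the first column is positive. Our final inequalities are strict, so we may perturb $Z$ to have $Z_{(i,1)}^2=N_i/N_0$ with positive integers $N_0,N_i$.

Replace each row $(z_i,y_i)$ of the matrix $(Z\ \ y)$ by $N_i$ copies of $(z_i,y_i)/Z_{(i,1)}$, placed in the same patches. This multiplies the contribution of every row to every Gram matrix by $N_0$. So the $\tau_t$ and the Rayleigh quotient in (5.2) are unchanged, and the first column is now all ones. ∎

Taking $s$ and $d$ large shows that the exponent $\ell+1$ in Theorem 4.3 cannot be lowered. Taking $d=2$ and $s$ large shows the same for the exponent $2$ in Theorem 3.3.

### 5.2. Collections that are not chains

For a general collection one could require good overlap for every partition of the patches into two groups. This would be a quantitative form of the necessary condition in [8, Theorem 4.2]. It does not give a bound independent of $s$.

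EXAMPLE 5.1. Let $\ell=2$ and $s\ge3$. Let the rows $0,1,\dots,s-1$ equal $(1,0)$, and let row $j'$ equal $\sqrt{2s}\,(j,1)$ for $1\le j<s$. Take

$$\boldsymbol I_j=\{0,j,j'\}\quad(j<s),\qquad\boldsymbol I_s=\{0,1',\dots,(s-1)'\}.$$

Every patch is fully overlapped with $Z_s$, so $\mathsf{null}(P)=\mathsf{span}(Z)$.

In a partition into two nonempty groups, let $J$ index the group without $Z_s$. The two unions share the rows $0$ and $j'$, $j\in J$. The remaining rows of this group are $|J|$ copies of $(1,0)$. For all $v\in\mathbb C^2$,

$$|J|\,|v_1|^2\le|v_1|^2+2s\sum_{j\in J}|jv_1+v_2|^2,$$

because any two terms of the sum add up to at least $|v_1|^2/2$. So one of the two norms defining $\tau$ is at most $1$, and $\tau\le1/\sqrt2$ for every partition.

Let $y$ equal $1$ on the unprimed rows and $0$ on the primed rows. On $\boldsymbol I_j$, $j<s$, it is fitted exactly by $(1,-j)^{\mathrm T}$, so $P[y]\le1$. On the other hand,

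$$\|y-Zv\|_2^2\ge s|1-v_1|^2+s|v_1|^2\ge s/2.$$

Hence $\lambda^+_{\min}(P)\le2/s$.

## 6. Conclusions

For chains and $\delta\le1/40$, the worst gap compatible with two-patch gaps of at least $\delta$ is

$$\max\{\delta/s,\ \delta^2/d,\ \delta^{\ell+1}\},$$

up to factors depending only on $\ell$. The same is true when $\delta$ is obtained from the overlap parameters $\tau_t$ of [8]. The loss at every level of the recursion in [8] can therefore be avoided for chains. An exponent above $2$ requires rows whose ranges of patches are strictly nested, which sliding windows exclude.

Our results concern exact alignment matrices, and the numerical constants have not been optimized. Two questions remain.

1. The constants in Theorems 4.3 and 5.1 differ by a factor $(C\ell)^{\ell+1}$. Does $\lambda^+_{\min}(P)\ge(c\delta)^{\ell+1}$ hold for all chains with an absolute constant $c>0$?
2. The patches in Section 5 are not nearest-neighbor patches. Which geometric assumptions give a bound independent of $s$ for collections that are not chains?
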